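# FROM REPORTS TO LABELS: THE PRICE OF A REUSABLE AUDIT FOR POLICY UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of a verifier is reusable if it continues to predict true correctness as the policy changes. Such an audit has two costs: the information it keeps and the trusted labels it buys. We determine the worst-case exchange rate between them, with no structural assumption on the policies. Suppose that a $B$-bit report, computed from all labels, gives the value of every policy in a region to within $\varepsilon$. We prove that, for each integer $t\ge1$, about $B^{1+1/t}$ labeled rollouts from one fixed mixture of these policies give all the values to within $(2t+1)\varepsilon$, up to an arbitrarily small additive term. The bound does not depend on the number of policies, their dimension, or their likelihood ratios. Every step of this staircase is optimal up to logarithmic factors. Error below $(2t+3)\varepsilon$ can require about $B^{1+1/t}$ adaptively chosen labels, and error below $3\varepsilon$ can require exponentially many. The lower bounds hold for GRPO updates of one initial policy under one verifier at equal KL. Bits and labels become nearly interchangeable once a logarithmic loss in accuracy is allowed, and no constant loss suffices.

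## 1 INTRODUCTION

Reinforcement learning with verifiable rewards trains against an inexpensive verifier and checks the outcome with a limited supply of trusted labels. Anonymous (2026) showed that the usual summary of those labels, the verifier's reliability, can fail to identify the better GRPO update. That paper also characterized the exact linear moments that suffice for a fixed menu, and proved that one moment can be reused while response distributions inside verifier cells remain stable.

Its discussion leaves a basic question unanswered. Knowing that a small summary suffices does not tell us how many labels are needed to obtain it. Nor does it tell us whether a well-designed summary can do better than the raw labeled records. The gap could be very large, since a summary may depend on every label and concentrate on responses that sampling is unlikely to find.

We answer this question for arbitrary summaries and arbitrary families of policies. There are three contributions.

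First, we convert any short report into a small audit. The audit labels independent rollouts from a fixed mixture, and it evaluates each policy by a weighted average of those labels. It needs no coverage or stability assumption, and it remains valid for policies chosen after the labels are seen.

Second, we construct GRPO menus on which this conversion cannot be improved. The obstruction applies to adaptive label queries and arbitrary estimators, and even to deciding whether each update beats the initial policy.

Third, we combine the bounds to obtain the exact exponent relating labels to bits. If the audit's error may be $C$ times the report's, the exponent is infinite for $C<3$. It is $2$ for $3<C<5$, it is $3/2$ for $5<C<7$, and it continues to fall at each odd integer.

## 2 Related Work

*Audits of verifiers.* The closest work is Anonymous (2026), whose model of fixed binary utility and point-label access we adopt. Its sufficiency criterion counts exact moments, and its reuse bounds assume control of drift within cells. Other recent work allocates a label budget across GRPO groups (Li et al., 2026) or certifies one finite training stage (Hu et al., 2026). We compare the best possible summary with the best possible use of labels over a whole region.

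*Evaluating many policies.* Uniform evaluation bounds usually combine likelihood ratios with the size or covering number of the policy class (Peshkin & Mukherjee, 2001), and the sampling distribution can be optimized for the target policies (Chen et al., 2024). For a linear span of small dimension, Lewis-weight sampling gives bounds nearly linear in that dimension (Talagrand, 1990; Cohen & Peng, 2015). A short report bounds none of these quantities, as Section 3 illustrates.

*Entropy and sampling.* For bounded tests under a given distribution, Hu et al. (2022) characterize sample complexity by metric entropy and prove an accompanying duality inequality. Minimum-distance estimation gives the classical factor three in that regime (Yatracos, 1985), and its optimality has been studied by Bousquet et al. (2019) and Aiyer et al. (2026). Applied to policies, these methods pay for the largest likelihood ratio. Even when that ratio is of order $B$, the minimum-distance bound is quadratic in $B$, which corresponds to our first step, $t=1$. We remove the boundedness assumption and determine all later steps. Ullrich (2025) bounds deterministic sampling numbers by entropy numbers when the quantities to be recovered can themselves be queried. Liberty et al. (2016) show that sampling is an essentially optimal sketch for itemset queries. Our tradeoff has the form of the one for distance oracles (Thorup & Zwick, 2005), although no reduction between the two is used.

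*Proof tools.* We use the random-access and direct-sum arguments of communication complexity (Kremer et al., 1999; Bar-Yossef et al., 2004). Describing a distribution by a multiplicative-weights history follows Trevisan et al. (2009) and Hardt & Rothblum (2010). The sampling step uses a PAC-Bayes bound (Catoni, 2007) and the reverse information projection (Li, 1999). The lower bound uses random sparse parities in the manner of Gallager (1962) and a Johnson-type counting argument.

## 3 Policy Regions, Reports, and Labels

Let $\Omega$ be a finite set of prompt–response pairs. A *region* $\mathcal P$ is a nonempty finite set of probability laws on $\Omega$, such as the policies a training phase might reach. No bound below depends on $|\Omega|$ or $|\mathcal P|$, so an infinite region can be replaced by an arbitrarily fine net in total variation. The region is known. Trusted utility $U\in\{0,1\}^\Omega$ is fixed and unknown, and a policy has value $J_U(P)=\mathbb E_PU$. The regret of a choice from a menu is the best value in that menu minus the chosen value.

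A *$B$-bit report* is a string $Z=Z(U,\xi)\in\{0,1\}^B$ together with a decoder $\widehat J(P;Z,\xi)\in[0,1]$. The shared random seed $\xi$ is independent of $U$. The report's error is

$$\max_{U}\ \mathbb E_\xi\max_{P\in\mathcal P}\big|\widehat J(P;Z,\xi)-J_U(P)\big|. \tag{1}$$

The encoder may read every label and perform any computation. Rounded confusion matrices, rounded moments, and quantized reward models are all examples.

An *$n$-label audit* is a randomized procedure that queries at most $n$ values of $U$, possibly adaptively, and then estimates all policy values. Its error is also defined by Eq. (1). Write $B_{\mathcal P}(\varepsilon)$ and $N_{\mathcal P}(\varepsilon)$ for the fewest bits and the fewest labels that achieve error at most $\varepsilon$. Given the seed, an audit's answers determine its queries. Therefore

$$B_{\mathcal P}(\varepsilon)\le N_{\mathcal P}(\varepsilon). \tag{2}$$

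Our subject is the reverse inequality.

The usual complexity measures cannot supply it. For example, let $P_0$ be uniform on $N$ responses, and let $P_i$ move a fraction $\varepsilon$ of the mass to response $i$. One rounded mean gives a report with error $\varepsilon$ and $O(\log(1/\varepsilon))$ bits. Yet the contrasts span dimension $N-1$, and every sampling distribution leaves some likelihood ratio of at least $\varepsilon N$. A general conversion must therefore work out, from the mere existence of the report, which parts of each policy can be ignored.

## 4 When a Short Report Implies a Small Audit

The conversion is always possible, and the resulting audit has a simple form.

**Theorem 1** (From reports to labels)**.** *There is a universal constant $c_0$ with the following property. Let $B\ge2$ and $t\ge1$ be integers, let $0<\delta<1$, and suppose $B_{\mathcal P}(\varepsilon)\le B$. Then there are a mixture $Q\in\operatorname{conv}\mathcal P$ and weights $h_P:\Omega\to[0,\infty)$, none depending on $U$, such that the following holds for every $U\in[0,1]^\Omega$ and $0<\beta<1$. If $\omega_1,\dots,\omega_n$ are independent draws from $Q$ and*

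$$n\ge c_0\,(t/\delta)^{12}\Big(B^{1+1/t}\log B+B\log(1/\beta)\Big), \tag{3}$$

*then, with probability at least $1-\beta$,*

$$\max_{P\in\mathcal P}\left|\frac12+\frac1n\sum_{i=1}^nh_P(\omega_i)\Big(U(\omega_i)-\frac12\Big)-J_U(P)\right|\le(2t+1)\varepsilon+\delta. \tag{4}$$

The proof is in Appendix A. It first finds a reference law $q$ under which capping every likelihood ratio at order $B$ costs error about $\varepsilon$. Otherwise, many policies would place substantial mass on nearly disjoint sets, and the report would encode more than $B$ independent bits.

The main step shows that concentrated parts of a policy have short descriptions. The part with likelihood ratio above $s$ occupies a set of $q$-measure at most $1/s$. About $s$ such parts can be tested by a single utility, so they must share the report's $B$ bits. Each then has a description of about $B/s$ bits, accurate to $2\varepsilon$.

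Now divide the likelihood ratios into $t$ layers, each spanning a factor of about $B^{1/t}$. The layer starting at $s$ has sampling variance about $sB^{1/t}$ and description length about $B/s$. Their product is $B^{1+1/t}$ in every layer. The cap and the $t$ layers contribute total error $\varepsilon+2t\varepsilon$.

Equation (4) holds on one event for the entire region. A training procedure may inspect the labels and form any number of menus inside $\mathcal P$. Choosing the largest estimate then has regret at most $2(2t+1)\varepsilon+2\delta$ on all of them. By Eq. (2), the theorem also converts any adaptive audit into one whose labels are collected before training.

**Corollary 1** (Nearly linear acquisition cost)**.** *Let $0<\delta<1$. If $B_{\mathcal P}(\varepsilon)\le B$ with $B\ge2$, then*

$$N_{\mathcal P}\big((2\lceil\log_2B\rceil+1)\varepsilon+2\delta\big)=O\big(B\,(\delta^{-1}\log B)^{13}\big).$$

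*If $B_{\mathcal P}(\varepsilon)\le d\varepsilon^{-p}$ for all $0<\varepsilon<1/2$, where $d\ge3$ and $p\ge0$, then $N_{\mathcal P}(\varepsilon)\le d\,(\varepsilon^{-1}\log d)^{O(p+1)}$ in the same range.*

The proof is in Appendix C. When report length grows polynomially with precision, bits and labels thus have the same dependence on $d$, up to logarithms.

## 5 When Reports Outperform Every Audit

The loss of $2\varepsilon$ per layer could be an artifact of the proof. The next result shows that it is necessary, as is the additional $\varepsilon$ from the cap. We use the update convention of Anonymous (2026): a group gradient with detached advantages and no clipping is rescaled to a prescribed KL.

**Theorem 2** (Separation for GRPO updates)**.** *Fix an integer $t\ge0$, $0<\varepsilon\le1/(4t+6)$, and $\delta>0$. There are $c_1,c_2>0$ such that, for every sufficiently large integer $M$, some region $\mathcal P=\{P_0\}\cup\{P_a\}_a$ has the following properties.*

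*(i) Every $P_a$ is one GRPO update of $P_0$ under a common verifier, and $\mathrm{KL}(P_0\|P_a)$ does not depend on $a$.*

*(ii) A deterministic report of at most $c_1M^t\log M$ bits has error at most $\varepsilon$. It also decides every menu $\{P_0,P_a\}$ with regret at most $\varepsilon$.*

*(iii) Every audit with at most $c_2M^{t+1}$ labels has error at least $(2t+3)\varepsilon-\delta$. If such an audit is asked only to decide all the menus $\{P_0,P_a\}$, then for some $U$, with probability at least $1/3$, one of its decisions has regret at least $(2t+3)\varepsilon-\delta$.*

The proof is in Appendix B. Each policy has $t+2$ components, ranging from a single response to a broad collection of responses. If utility correlates with one component, that correlation approximately identifies all the narrower components of the same policy. A report can record those narrower components, which are cheap to describe. At most one component of any policy then remains uncertain.

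An audit cannot detect the correlation without spending many labels in the right place, so it remains uncertain about every component. In the hard instances, every verifier cell has correctness rate exactly $1/2$ under $P_0$. Giving the audit those rates would not help.

To combine the theorems, define the worst-case label cost at accuracy factor $C$:

$$N^*(B;\varepsilon,C)=\sup\{N_{\mathcal P}(C\varepsilon):B_{\mathcal P}(\varepsilon)\le B\}.$$

**Corollary 2** (Exact exchange rate)**.** *Fix $\varepsilon>0$ and $C\ge1$ with $C\varepsilon<1/2$, and let $B\to\infty$. If $C<3$, then $N^*\ge2^{\Omega(B)}$. If $2t+1<C<2t+3$ for an integer $t\ge1$, then*

$$\Omega\big((B/\log B)^{1+1/t}\big)\le N^*(B;\varepsilon,C)\le O\big(B^{1+1/t}\log B\big). \tag{5}$$

The proof is in Appendix C. The condition $C\varepsilon<1/2$ excludes only the case in which the constant estimate $1/2$ already succeeds.

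Table 1: Worst-case number of labels needed to replace a $B$-bit report. Polynomial entries omit logarithmic factors.

| Accuracy factor $C$ | $[1,3)$ | $(3,5)$ | $(5,7)$ | $(7,9)$ | $(2t+1,2t+3)$ |
|---|---|---|---|---|---|
| Labels | at least $2^{\Omega(B)}$ | $B^2$ | $B^{3/2}$ | $B^{4/3}$ | $B^{1+1/t}$ |

## 6 Discussion

The results identify what makes a region reusable. If any compact summary predicts policy values throughout the region, then a fixed labeled sample of polynomial size does so too, at a constant loss in accuracy. If no compact summary exists, Eq. (2) rules out every small audit. Stability within a few cells is one way to obtain a compact summary, but it is not required.

Several limits remain. The mixture and weights come from minimax arguments, and we give no efficient method for computing them for a language model. The power of $t/\delta$ in Eq. (3) is not optimized. The lower bound uses a high-dimensional log-linear policy whose candidates differ in their training prompt, so it says nothing about how often such regions arise in practice. Corollary 2 does not settle the odd integer values $C\ge3$ or the exact growth below three. Finally, Theorem 1 assumes that the report determines values. Reports that support only rankings are not covered.

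## 7 Conclusion

The information that a reusable audit must retain controls the number of labels it must acquire. A $B$-bit report can be replaced by about $B^{1+1/t}$ labeled rollouts at accuracy factor $2t+1$, and GRPO menus show that both the exponents and the thresholds are sharp.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

# A CONVERTING A REPORT INTO AN AUDIT

This appendix proves Theorem 1. We first cap the likelihood ratios and show that sparse tests can share one report. We then use those tests to describe each layer of a policy, and finally estimate all the descriptions from one sample.

## A.1 Conventions and overlays

Logarithms are natural, and laws on $\Omega$ are treated as vectors. Discard points that have zero mass under every policy. Put $\alpha=\delta/(9t)$ and $\bar\varepsilon=2\varepsilon$.

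We use signed utilities $u=2U-1$ and the signed decoder $\varphi=2\widehat J-1\in[-1,1]$. For every random $W\in\{\pm1\}^\Omega$ independent of $\xi$, the report satisfies

$$\mathbb E\max_P\big|\varphi(P;Z(W,\xi),\xi)-\langle P,W\rangle\big|\le\bar\varepsilon. \tag{A.1}$$

Three standard facts are used.

- *Minimax.* For finitely many continuous convex functions $\Phi_x$ on a compact convex set, $\min\max_x\Phi_x=\max_\mu\min\mathbb E_{x\sim\mu}\Phi_x$.
- *Gibbs formula.* $\log\mathbb E_\nu e^F=\max_\rho\{\mathbb E_\rho F-\mathrm{KL}(\rho\|\nu)\}$.
- *Superadditivity.* If $X_1,\dots,X_k$ are independent given $S$ and $Y$ takes at most $N$ values, then $\sum_jI(X_j;Y\mid S)\le\log N$.

A *pattern* is a vector in $\{-1,0,1\}^\Omega$. Let $X_1,\dots,X_k$ be iid, with each $X_j$ determining a pattern $v_j$. Their *overlay* $W$ takes, at each $\omega$, the first nonzero value among $v_1(\omega),\dots,v_k(\omega)$. If all are zero, it takes an independent fair sign.

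Call the patterns *spread* if $(k-1)\Pr(v_1(\omega)\ne0)\le\alpha$ for every $\omega$. In that case

$$\big\|\mathbb E[W\mid X_j]-v_j\big\|_\infty\le2\alpha. \tag{A.2}$$

Indeed, given $X_j$, all other patterns vanish at $\omega$ with probability at least $1-\alpha$. On that event $W(\omega)$ has mean $v_j(\omega)$.

## A.2 Capping likelihood ratios

**Lemma A.1** (A report implies approximate coverage)**.** *There are a law $q_0$ and a number $K\le3B/\alpha^3$ such that $\|(P-Kq_0)_+\|_1\le\bar\varepsilon+3\alpha$ for every $P\in\mathcal P$.*

*Proof.* Put $k=\lceil2B/\alpha^2\rceil$ and $K=k/\alpha$. We have $\|(P-Kq)_+\|_1=\max_{A\subseteq\Omega}\{P(A)-Kq(A)\}$. By minimax, it suffices to find, for each law $\mu$ on pairs $(P,A)$, a law $q$ with

$$\mathbb E_\mu[P(A)-Kq(A)]\le\bar\varepsilon+3\alpha.$$

If $\mu(\omega\in A)>1/K$ for some $\omega$, the point mass at $\omega$ makes the left side negative.

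Otherwise, draw $k$ independent pairs $(P_j,A_j)$ from $\mu$ and independent fair signs $\sigma_j$. The patterns $\sigma_j\mathbf 1_{A_j}$ are spread. Let $W$ be their overlay and $Z$ its report. Put $S=(\xi,(P_i,A_i)_{i\le k})$ and $m_j=\mathbb E[\sigma_j\mid Z,S]$. Equations (A.2) and (A.1) give

$$\mathbb E_\mu P(A)-2\alpha\le\mathbb E[\sigma_j\langle P_j,W\rangle]\le\bar\varepsilon+\mathbb E[\sigma_j\varphi(P_j;Z,\xi)]\le\bar\varepsilon+\mathbb E|m_j|.$$

Pinsker's inequality and superadditivity give $\sum_j\mathbb Em_j^2\le2\sum_jI(\sigma_j;Z\mid S)\le2B$. Some $j$ therefore has $\mathbb E|m_j|\le\sqrt{2B/k}\le\alpha$. Thus $\mathbb E_\mu P(A)\le\bar\varepsilon+3\alpha$, and any $q$ works. □

## A.3 Sharing one report among sparse tests

Let $\mathcal G=\{g\ge0:\|g\|_1\le1\}$. We regard $g$ as a current approximation to $P$, and a pattern $v$ as a test that distinguishes them. The next lemma replaces a sparse test by a random test that carries little information about $P$.

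**Lemma A.2** (Short descriptions of sparse tests)**.** *Let $k\ge1$ be an integer and put $R=B/k+\log(3/\alpha)$. There are a law $q$ on $\Omega$ and laws $(\nu_g)_{g\in\mathcal G}$ on $\{\pm1\}^\Omega$ with the following property. For every $P\in\mathcal P$, $g\in\mathcal G$, and pattern $v$, some law $\rho$ on $\{\pm1\}^\Omega$ satisfies*

$$\langle P-g,\,v-\mathbb E_{w\sim\rho}w\rangle+\frac\alpha R\,\mathrm{KL}(\rho\|\nu_g)\le2\bar\varepsilon+8\alpha+\frac{4(k-1)}\alpha\,q(\operatorname{supp}v). \tag{A.3}$$

*Proof. Step 1: reduce to a distribution of tests.* It suffices to prove the bound with $6\alpha$ in place of $8\alpha$, for $g$ in a finite $\alpha$-net of $\mathcal G$ in $\ell_1$. Passing to a nearest net point changes the inner product by at most $2\alpha$.

There are now finitely many triples $x=(P,g,v)$. Let $\Phi_x(q,\nu)$ be the minimum over $\rho$ of the left side of Eq. (A.3), minus the last term on its right side. By the Gibbs formula,

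$$\Phi_x=\langle P-g,v\rangle-\frac\alpha R\log\mathbb E_{w\sim\nu_g}e^{(R/\alpha)\langle P-g,w\rangle}-\frac{4(k-1)}\alpha q(\operatorname{supp}v).$$

This is continuous and convex in $(q,\nu)$. By minimax, it suffices to achieve $\mathbb E_\mu\Phi_x\le2\bar\varepsilon+6\alpha$ for each law $\mu$ on triples.

Draw $X_j=(P_j,g_j,v_j)$ independently from $\mu$ for $j\le k$. If the patterns are not spread, let $q$ be the point mass at a violating $\omega$. The expected subtracted term then exceeds $4$. The choice $\rho=\nu_g$ bounds the rest by $4$, so $\mathbb E_\mu\Phi_x<0$. Assume from now on that the patterns are spread, and let $W$ be their overlay.

*Step 2: resample from the report.* Put $S=(\xi,g_1,\dots,g_k)$ and

$$Y=\Big(Z(W,\xi),\ \big(\lfloor\langle g_j,W\rangle/\alpha\rfloor\big)_{j\le k}\Big).$$

Each rounded coordinate takes at most $3/\alpha$ values, so $Y$ takes at most $e^{kR}$ values. Using fresh randomness, draw $W'$ from the conditional law of $W$ given $(Y,S)$. Then $(W',Y,S)$ has the same law as $(W,Y,S)$. In particular, $W$ and $W'$ almost surely have the same report and the same rounded coordinates.

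Apply Eq. (A.1) to both vectors. This gives $\mathbb E|\langle P_j,W-W'\rangle|\le2\bar\varepsilon$. The rounding gives $|\langle g_j,W-W'\rangle|\le\alpha$. Equation (A.2) gives $\mathbb E\langle P_j-g_j,v_j-W\rangle\le4\alpha$. Hence, for every $j$,

$$\mathbb E\langle P_j-g_j,\,v_j-W'\rangle\le2\bar\varepsilon+5\alpha. \tag{A.4}$$

*Step 3: divide the information among the tests.* Data processing gives

$$I(X_j;W'\mid g_j)\le I(X_j;Y,S\mid g_j)=I(X_j;Y\mid S).$$

The equality holds because the components of $S$ other than $g_j$ are independent of $X_j$. The $X_j$ are independent given $S$, so the right sides sum to at most $kR$. Fix $j$ with $I(X_j;W'\mid g_j)\le R$.

Let $\nu_g$ be the law of $W'$ given $g_j=g$, chosen arbitrarily if that event has probability zero. For the triple $x$, use the law $\rho_x$ of $W'$ given $X_j=x$. Then $\mathbb E_\mu\mathrm{KL}(\rho_x\|\nu_g)=I(X_j;W'\mid g_j)\le R$. Together with Eq. (A.4), this gives $\mathbb E_\mu\Phi_x\le2\bar\varepsilon+6\alpha$ for any $q$. □

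## A.4 Describing each layer

Set

$$H=\frac{6tB}{\alpha^3},\qquad s_j=H^{j/t},\qquad k_j=1+\Big\lfloor\frac{\alpha^2s_{j-1}}{16t}\Big\rfloor,\qquad T=\Big\lceil\frac{1+\log H}{\alpha^2}\Big\rceil.$$

For $j=1,\dots,t$, apply Lemma A.2 with $k_j$, and call the resulting objects $q_j$, $\nu_{j,g}$, and $R_j$. Then

$$R_j\le\frac{16tB}{\alpha^2s_{j-1}}+\log\frac3\alpha. \tag{A.5}$$

From now on let $q=(q_0+\dots+q_t)/(t+1)$. We have $q_j\le2tq$ and $Hq\ge Kq_0$. By Lemma A.1, the capped policy $f_P=\min(P,Hq)$ satisfies

$$\|P-f_P\|_1\le\bar\varepsilon+3\alpha. \tag{A.6}$$

Put $\tau_0=0$ and $\tau_j=s_j$ for $j\ge1$. Define the layer maps

$$\Lambda_j(g)=\min(g,\tau_jq)-\min(g,\tau_{j-1}q).$$

Each is $1$-Lipschitz in every coordinate, and $f_P=\sum_{j=1}^t\Lambda_j(f_P)$.

**Lemma A.3** (Layer descriptions)**.** *For each $j$ there is a finitely supported law $\Pi_j$, indexing vectors $d\in\mathcal G$ with $d\le s_jq$, such that every $P\in\mathcal P$ has a law $\rho_{j,P}$ on the same indices satisfying*

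$$\big\|\Lambda_j(f_P)-\mathbb E_{\rho_{j,P}}d\big\|_1+\frac{\alpha}{R_jT}\,\mathrm{KL}(\rho_{j,P}\|\Pi_j)\le2\bar\varepsilon+11\alpha. \tag{A.7}$$

*Proof. Step 1: define the descriptions without reference to $P$.* An index is a sequence $w_1,\dots,w_T\in\{\pm1\}^\Omega$. It determines

$$g_1=q,\qquad\tilde g_i=g_ie^{\alpha w_i},\qquad g_{i+1}=\min\Big(\frac{\tilde g_i}{\max(1,\|\tilde g_i\|_1)},\,Hq\Big),\qquad d=\frac1T\sum_{i=1}^T\Lambda_j(g_i).$$

Operations are coordinatewise. All $g_i$ lie in $\mathcal G$ and satisfy $g_i\le Hq$, so $d$ has the required bounds. Under $\Pi_j$, draw $w_i\sim\nu_{j,g_i}$ successively.

*Step 2: bound the regret of this update.* Fix $P$ and write $f=f_P$. Consider the potential

$$\Psi(g)=\sum_{\omega:\,q(\omega)>0}\big(f\log(f/g)-f+g\big)(\omega).$$

It is nonnegative, and $\Psi(q)\le1+\log H$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\Psi(\tilde g_i)-\Psi(g_i)\le-\alpha\langle f-g_i,w_i\rangle+\alpha^2.$$

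Dividing by a total mass $r>1$ changes the potential by $\|f\|_1\log r+1-r\le0$. Capping at $Hq$ cannot increase it, because $Hq\ge f$ and each summand increases in $g$ on $g\ge f$. Summing over $i$ gives, for every sequence,

$$\frac1T\sum_{i=1}^T\langle f-g_i,w_i\rangle\le2\alpha. \tag{A.8}$$

*Step 3: choose a sparse test.* At an iterate $g=g_i$, let

$$A=\{\max(P,g)>\tau_{j-1}q\},\qquad v=\operatorname{sign}(P-g)\mathbf 1_A.$$

We have $q(A)\le2/s_{j-1}$. This is Markov's inequality for $j\ge2$ and is trivial for $j=1$. The last term of Eq. (A.3) is therefore at most

$$\frac4\alpha\cdot\frac{\alpha^2s_{j-1}}{16t}\cdot2t\cdot\frac2{s_{j-1}}=\alpha.$$

Let $\rho_i$ be the law supplied by Lemma A.2, with mean $\bar w_i$. Define $\rho_{j,P}$ by drawing $w_i\sim\rho_i$ successively.

*Step 4: cancel the mass above the cap.* Since $g\le Hq$, we have $|P-g|=(P-f)+|f-g|$ at every point. Also, $P-f$ vanishes outside $A$. Thus

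$$\langle P-g,v\rangle=\|P-f\|_1+\|(f-g)\mathbf 1_A\|_1,\qquad\langle P-g,\bar w_i\rangle\le\|P-f\|_1+\langle f-g,\bar w_i\rangle.$$

The term $\|P-f\|_1$ cancels on subtraction, so the cap is not charged again in each layer. Both $\Lambda_j(f)$ and $\Lambda_j(g)$ vanish outside $A$, which gives $\|\Lambda_j(f)-\Lambda_j(g)\|_1\le\|(f-g)\mathbf 1_A\|_1$. Equation (A.3) now yields

$$\|\Lambda_j(f)-\Lambda_j(g_i)\|_1+\frac\alpha{R_j}\mathrm{KL}(\rho_i\|\nu_{j,g_i})\le2\bar\varepsilon+9\alpha+\langle f-g_i,\bar w_i\rangle.$$

Average over $i$ and take expectations under $\rho_{j,P}$. Convexity of the norm, the KL chain rule, and Eq. (A.8) give Eq. (A.7). □

## A.5 Proof of Theorem 1

*Proof. Step 1: sample from a mixture of policies.* Let $Q$ maximize $\sum_\omega q(\omega)\log Q(\omega)$ over $\operatorname{conv}\mathcal P$. The uniform mixture has full support, so $Q>0$ wherever $q>0$. Differentiating toward any $P\in\mathcal P$ gives

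$$\sum_{\omega:\,q(\omega)>0}P(\omega)\frac{q(\omega)}{Q(\omega)}\le1.$$

Hence $G=\{\alpha q\le Q\}$ satisfies $P(\Omega\setminus G)\le\alpha$ for every $P\in\mathcal P$. With the convention $0/0=0$, define

$$h_P=\frac{\mathbf 1_G}{Q}\sum_{j=1}^t\mathbb E_{\rho_{j,P}}d.$$

Neither $Q$ nor $h_P$ depends on $U$.

*Step 2: estimate all descriptions simultaneously.* Fix $u=2U-1\in[-1,1]^\Omega$ and put $u'=u\mathbf 1_G$. For a description $d$ in layer $j$, let $X=d(\omega)u'(\omega)/Q(\omega)$ with $\omega\sim Q$. With $\kappa=s_j/\alpha$,

$$\mathbb EX=\langle d,u'\rangle,\qquad|X|\le\kappa,\qquad\mathbb EX^2\le\kappa.$$

Let $\Delta(d)$ be the sample mean of $X$ minus its expectation, and put $r=\alpha/\kappa$. The inequality $e^x\le1+x+x^2$ gives $\mathbb E\exp(\pm rn\Delta(d)-nr^2\kappa)\le1$.

Average this over $\Pi_j$, apply Markov's inequality, and then apply the Gibbs formula. A union bound covers both signs and all $t$ layers. With probability at least $1-\beta$, for every $j$ and every $\rho$,

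$$|\mathbb E_\rho\Delta(d)|\le\alpha+\frac{s_j}{\alpha^2n}\Big(\mathrm{KL}(\rho\|\Pi_j)+\log\frac{2t}\beta\Big). \tag{A.9}$$

Suppose that

$$n\ge\max_j\frac{s_j}{\alpha^3}\Big(R_jT+\log\frac{2t}\beta\Big). \tag{A.10}$$

The right side of Eq. (A.9) is then at most $2\alpha+\alpha\,\mathrm{KL}(\rho\|\Pi_j)/(R_jT)$. By Eq. (A.7), the contribution of layer $j$ estimates $\langle\Lambda_j(f_P),u'\rangle$ to within $2\bar\varepsilon+13\alpha$, for every $P$.

*Step 3: add the errors.* Including Eq. (A.6) and the mass outside $G$,

$$\Big|\frac1n\sum_ih_P(\omega_i)u(\omega_i)-\langle P,u\rangle\Big|\le t(2\bar\varepsilon+13\alpha)+\bar\varepsilon+4\alpha\le(2t+1)\bar\varepsilon+2\delta.$$

Division by two gives Eq. (4).

*Step 4: check the budget.* We have $H^{1/t}\le6B^{1/t}\alpha^{-3}$, so Eq. (A.5) gives $s_jR_j=O(t\alpha^{-5}B^{1+1/t})$. Since $t\le1/\alpha$, we also have $T=O(\alpha^{-3}\log B)$. The right side of Eq. (A.10) is therefore

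$$O\big(t\alpha^{-11}B^{1+1/t}\log B+t\alpha^{-6}B\log(2t/\beta)\big).$$

Equation (3) covers this quantity for a sufficiently large universal $c_0$. □

# B EXPLICIT GRPO CONSTRUCTION AND LABEL LOWER BOUND

This appendix proves Theorem 2. We construct the policies, realize them as GRPO updates, and give a report that works for every binary utility. We then pair utilities that an adaptive audit cannot distinguish.

## B.1 The policies

Put $L=t+1$. Fix $0<\gamma<\varepsilon/2$, to be taken small at the end, and set

$$m=2\varepsilon-4\gamma,\qquad\lambda=(2L+1)m\in(0,1).$$

Choose even integers $4=w_1<\dots<w_L$ with $(\gamma^2/4)^{w_{j-1}/w_j}\ge1-\gamma/2$ for $j\ge2$. Put

$$D=\lceil200/\gamma^4\rceil,\qquad\eta=\min\Big\{\frac\gamma{4Lw_L},\ \frac1{12LDw_L^2}\Big\}.$$

None of these constants depends on $M$.

The evaluation prompts form disjoint sets $X_0=\{x_0\}$ and $X_1,\dots,X_L$, with $|X_j|=DM^j$. The prompt $x_0$ has probability $1/(2L+1)$. Each $X_j$ with $j\ge1$ has probability $2/(2L+1)$, spread uniformly. A response to $x\in X_j$ is a pair $(k,s)\in[M]^{L-j}\times\{\pm1\}$, and we call $k$ its *block*. The initial policy $P_0$ answers uniformly.

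A candidate index is $a=(b,z_1,\dots,z_L)$, where $b\in[M]^L$ and $z_j\in\{\pm1\}^{M^j}$. Let $b_j$ be the prefix of $b$ of length $L-j$. Set $\chi_a(x_0)=1$. For $x\in X_j$ with $j\ge1$, set

$$\chi_a(x)=\zeta_{x,b}\prod_{l=1}^j\prod_{i=1}^{w_j}z_l(I_{x,l,i}). \tag{B.1}$$

The signs $\zeta_{x,b}$ and positions $I_{x,l,i}\in[M^l]$ are fixed by the next lemma. At $x\in X_j$, policy $P_a$ answers $(b_j,\chi_a(x))$ with probability $\lambda$ and otherwise answers uniformly.

For two indices, define

$$C_j(a,a')=\frac1{|X_j|}\sum_{x\in X_j}\chi_a(x)\chi_{a'}(x),\qquad\pi_j(a,a')=\mathbf 1\{b=b'\}\prod_{l=1}^j\frac{|\langle z_l,z_l'\rangle|}{M^l}.$$

Thus $\mathbf 1\{b=b'\}=\pi_0\ge\pi_1\ge\dots\ge\pi_L\ge0$.

**Lemma B.1** (Choice of parities)**.** *For all sufficiently large $M$, the signs and positions can be chosen so that, for every $j\ge1$:*

*(a) $|C_j(a,a')-\pi_j(a,a')^{w_j}|\le\gamma^2/4$ for all $a,a'$;*

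*(b) every subfamily of at most $\eta M^j$ of the vectors $r_x=\sum_{i=1}^{w_j}\mathbf e_{I_{x,j,i}}\in\mathbb F_2^{M^j}$, $x\in X_j$, is linearly independent.*

*Proof.* Choose all signs and positions independently and uniformly. Write $N=M^j$ and $w=w_j$.

Since $w$ is even, each term of $C_j$ has expectation $\pi_j^w$. The terms are independent. Hoeffding's inequality bounds the failure probability for one pair by $2\exp(-DN\gamma^4/32)\le2e^{-6N}$. Once $M^L\le2^M$, the tuple $(b,z_1,\dots,z_j)$ takes at most $2^{3N}$ values. Thus (a) fails with probability at most $2(2/e)^{6N}$.

If $s$ specified vectors sum to zero, their $ws$ positions can be partitioned into pairs of equal positions. This has probability at most $(ws-1)!!\,N^{-ws/2}\le(ws/N)^{ws/2}$. For $s\le\eta N$, that is at most $(ws/N)^{2s}$. Hence (b) fails with probability at most

$$\sum_{1\le s\le\eta N}\Big(\frac{eDN}s\Big)^s\Big(\frac{ws}N\Big)^{2s}\le\sum_{s\ge1}(eDw^2\eta)^s\le\frac1{3L}.$$

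For large $M$, the total failure probability over all $j$ is below one. □

## B.2 Realization by GRPO

*Proof of Theorem 2(i).* Use the policy $P_\theta(y\mid x)\propto P_0(y\mid x)\exp(\theta^\top\phi_{x,y})$, with one parameter coordinate for each $a$. On evaluation prompts, coordinate $a$ of the feature is $\log(P_a(y\mid x)/P_0(y\mid x))$, and the verifier accepts every response.

For each $a$, add a training prompt outside the evaluation distribution. It has two equally likely responses with features $\pm\mathbf e_a$, and the verifier accepts only the positive one. Configuration $a$ trains on this prompt.

At $\theta=0$ the response scores are $\pm\mathbf e_a$. In a group containing both responses, each advantage has the same sign as its score. The group gradient is therefore a positive multiple of $\mathbf e_a$, under either mean centering or standardization. Constant groups contribute zero, so the expected gradient has the same direction for every group size of at least two.

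On the evaluation distribution, $r\mapsto\mathrm{KL}(P_0\|P_{r\mathbf e_a})$ is strictly convex with derivative zero at $r=0$. It is thus strictly increasing for $r>0$. At $r=1$ the policy equals $P_a$. The KL at that point does not depend on $a$, because the laws $P_a(\cdot\mid x)$ are permutations of one another and $P_0(\cdot\mid x)$ is uniform. Calibrating to this common KL gives exactly the candidates $P_a$. □

## B.3 A short report for every utility

*Proof of Theorem 2(ii).* Write the signed utility as $u(x,k,s)=\bar u(x,k)+s\tilde u(x,k)$, so that $|\bar u|,|\tilde u|\le1$. With $\mathbb E_x$ denoting the uniform average over $X_j$, put

$$y_0(a)=u(x_0,b,+1),\qquad y_j(a)=\mathbb E_x[\chi_a(x)\tilde u(x,b_j)],\qquad\mu_{j,k}=\mathbb E_x\bar u(x,k).$$

Then

$$\langle P_a,u\rangle=(1-\lambda)\langle P_0,u\rangle+my_0(a)+2m\sum_{j=1}^L\big(\mu_{j,b_j}+y_j(a)\big). \tag{B.2}$$

Whenever $j\ge1$ and $b_j=b'_j$,

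$$|y_j(a)-y_j(a')|\le\mathbb E_x|\chi_a(x)-\chi_{a'}(x)|=1-C_j(a,a'). \tag{B.3}$$

*Block summaries.* The report stores $\langle P_0,u\rangle$ and every $\mu_{j,k}$. For each $j\ge1$ and block $k$, it also stores the midpoint of the range of $\{y_j(a):b_j=k\}$. All these numbers are rounded to accuracy $\gamma$.

Lemma B.1(a) gives $C_j\ge-\gamma^2/4$. By Eq. (B.3), each range has length at most $1+\gamma^2/4$. Its stored midpoint therefore estimates every value in that range to within $1/2+2\gamma$.

*Records.* Call $a$ *heavy at depth $j\ge1$* if $|y_j(a)|>\gamma$. For each $j$ and block $k$, choose a maximal family of indices that are heavy at depth $j$, have $b_j=k$, and satisfy $|C_j|\le\gamma^2/2$ pairwise. If this family has $h\ge1$ members, Cauchy–Schwarz gives

$$h^2\gamma^2<\mathbb E_x\Big(\sum_a\operatorname{sign}(y_j(a))\chi_a(x)\Big)^2\le h+h^2\gamma^2/2.$$

Hence $h<2/\gamma^2$. For each member $a'$, store a *record of depth $j$*. It contains $(b',z'_1,\dots,z'_{j-1})$, the exact sign $y_0(a')$, and the values $y_1(a'),\dots,y_{j-1}(a')$ to accuracy $\gamma$. The long string $z'_j$ is not stored.

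There are $M^{L-j}$ blocks at depth $j$, and each record takes $O(M^{j-1}+\log M)$ bits. The whole report therefore has $O(M^{L-1}\log M)=O(M^t\log M)$ bits.

*Matching.* Say that $a$ *matches* the depth-$j$ record of $a'$ if $\pi_{j-1}(a,a')^{w_j}>\gamma^2/4$. The decoder can check this from the stored data. Matching has two properties.

First, an index that is heavy at depth $j$ matches some record of that depth. By maximality, $|C_j(a,a')|>\gamma^2/2$ for some member $a'$ of its block's family. Lemma B.1(a) then gives $\pi_{j-1}^{w_j}\ge\pi_j^{w_j}>\gamma^2/4$.

Second, a match at depth $j$ determines the earlier values. It forces $b=b'$, and hence $y_0(a)=y_0(a')$. For $1\le l<j$, it gives

$$\pi_l^{w_l}\ge(\gamma^2/4)^{w_l/w_j}\ge1-\gamma/2.$$

Thus $C_l\ge1-\gamma$, and Eq. (B.3) gives $|y_l(a)-y_l(a')|\le\gamma$.

*Decoding.* Let $j^*$ be the greatest depth at which $a$ matches a record, with $j^*=0$ if there is none. Estimate the values $y_l(a)$ as follows.

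- For $l>j^*$, use zero. The index is not heavy there, so the error is at most $\gamma$.
- For $l<j^*$, use a matched record of depth $j^*$. The error is zero for $l=0$ and at most $2\gamma$ otherwise.
- For $l=j^*\ge1$, use the stored midpoint, with error at most $1/2+2\gamma$. For $l=j^*=0$, use zero, with error $1$.

In Eq. (B.2), the one uncertain term contributes $m$ in either case, apart from multiples of $\gamma$. The total error is at most

$$m+(1-\lambda)\gamma+6Lm\gamma\le m+3\gamma\le2\varepsilon.$$

The corresponding estimate of $\langle P_a-P_0,u\rangle$ has error at most $m+\lambda\gamma+6Lm\gamma\le m+4\gamma=2\varepsilon$. On the scale of $J_U$, values and gains thus have error at most $\varepsilon$. Clipping value estimates to $[0,1]$ cannot increase their error. Executing $P_a$ exactly when its estimated gain is positive has regret at most $\varepsilon$. □

## B.4 Why adaptive labels do not suffice

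*Proof of Theorem 2(iii). The utility prior.* Take $\bar u=0$, so exactly one of the responses $(k,+1)$ and $(k,-1)$ is correct at each prompt. Every prompt then has initial correctness $1/2$, and $\langle P_0,u\rangle=0$. A label query reveals the sign $\tilde u(x,k)$ at one *site* $(x,k)$.

Draw $a$ and $\sigma\in\{\pm1\}$ independently and uniformly. For every $j\ge0$ and $x\in X_j$, plant

$$\tilde u(x,b_j)=\sigma\chi_a(x).$$

Give all other sites independent fair signs. Equation (B.2) gives $\langle P_a,u\rangle=\sigma\lambda$.

By averaging over the seed, it suffices to treat a deterministic audit under this prior. Adding queries if necessary, assume it queries exactly

$$n=\lfloor\gamma\eta M^L/(L+1)\rfloor$$

distinct sites. It then has $2^n$ possible transcripts.

*Most transcripts spend few labels on planted sites.* Call a transcript *light for $b$* if it does not query $(x_0,b)$ and, for every $j\ge1$, queries at most $\eta M^j$ sites in $X_j\times\{b_j\}$.

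For a fixed transcript, at most $n/(\eta M^j)$ of the $M^{L-j}$ blocks at depth $j$ exceed this limit. At most $n$ of the $M^L$ sites at $x_0$ are queried. The fraction of $b$ for which the transcript is not light is therefore at most $(L+1)n/(\eta M^L)\le\gamma$.

Fix $\sigma$, $b$, and a transcript that is light for $b$. By Lemma B.1(b), the signs at its planted depth-$j$ sites are jointly uniform given $z_1,\dots,z_{j-1}$. Applying this at successive depths shows that the signs at all $n$ of its sites are jointly uniform. The transcript thus has conditional probability $2^{-n}$. Summing over transcripts and averaging over $b$ gives

$$\Pr(\text{the transcript is light for }b)\ge1-\gamma. \tag{B.4}$$

*Reversing the gain without changing the transcript.* Fix $b$ and a light transcript. We choose sets $S_j\subseteq[M^j]$ so that flipping $z_j$ on $S_j$, for all $j$, negates $\chi_a(x)$ at every queried planted site.

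Choose the sets in increasing order of $j$. By Eq. (B.1), the effect of the earlier flips on $\chi_a(x)$ is a sign that does not depend on $z_1,\dots,z_L$. The requirement on $S_j$ is therefore a system of at most $\eta M^j$ linear equations over $\mathbb F_2$, with rows $r_x$. These rows are independent. A solution supported on pivot columns has $|S_j|\le\eta M^j$. Fix one such choice for each pair of $b$ and light transcript.

Let $a'$ be the flipped index. Map $(\sigma,a)$ to $(-\sigma,a')$, keeping all unplanted signs. Every queried label is unchanged, so the transcript is unchanged. This map is a measure-preserving involution on the event in Eq. (B.4).

The flips are small enough that $\pi_j(a,a')^{w_j}\ge(1-2\eta)^{Lw_L}\ge1-\gamma/2$. Hence $C_j(a,a')\ge1-\gamma$. If $u'$ is the paired utility, Eq. (B.2) gives

$$\sigma\langle P_a,u\rangle=\lambda,\qquad\sigma\langle P_a,u'\rangle=-m\Big(1+2\sum_{j=1}^LC_j(a,a')\Big)\le-(1-\gamma)\lambda. \tag{B.5}$$

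*Error and regret.* The audit gives the same estimate for $P_a$ under both utilities. On the scale of $J_U$, its two maximum errors therefore sum to at least $(1-\gamma)\lambda$. By Eq. (B.4), its expected maximum error under the prior is at least

$$\frac{(1-\gamma)^2\lambda}2=(1-\gamma)^2(2t+3)(\varepsilon-2\gamma).$$

For sufficiently small $\gamma$, this is at least $(2t+3)\varepsilon-\delta$. The worst-case error in Eq. (1) is at least this prior average.

Likewise, the audit makes the same decision on $\{P_0,P_a\}$ under both utilities. By Eq. (B.5), that decision has regret at least $(1-\gamma)\lambda/2$ under one of them. Some decision thus has this much regret with prior probability at least $(1-\gamma)/2\ge1/3$. Averaging gives a fixed $U$ with the stated failure probability. □

# C PROOFS OF THE COROLLARIES

Clip the estimates in Theorem 1 to $[0,1]$ and take $\beta=\delta$. This gives an audit with error at most $(2t+1)\varepsilon+2\delta$ in the sense of Eq. (1).

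*Proof of Corollary 1.* For the first claim, take $t=\lceil\log_2B\rceil$, so that $B^{1/t}\le2$.

For the second, take $t=\lceil\log_2d\rceil$, $\delta=\varepsilon/4$, and report accuracy $\varepsilon'=\varepsilon/(4t+2)$. With $B=\lfloor d(\varepsilon')^{-p}\rfloor$, we have $B^{1+1/t}\le2d(\varepsilon')^{-2p}$. The audit has error at most $\varepsilon$, and Eq. (3) gives the stated budget. □

*Proof of Corollary 2.* For the upper bound, choose a fixed $\delta>0$ with $(2t+1)\varepsilon+2\delta\le C\varepsilon$.

For the lower bounds, let $t\ge0$ satisfy $C<2t+3$, and put $\varepsilon'=\min\{\varepsilon,1/(4t+6)\}$. Since $C\varepsilon<1/2$, we have $(2t+3)\varepsilon'>C\varepsilon$. Apply Theorem 2 at accuracy $\varepsilon'$, with $\delta$ smaller than this gap.

For $t\ge1$, take $M=\lfloor c(B/\log B)^{1/t}\rfloor$. For $t=0$, take $M=\lfloor2^{cB}\rfloor$. If the constant $c>0$ is small enough, the report has at most $B$ bits. Every audit with error at most $C\varepsilon$ then needs more than $c_2M^{t+1}$ labels, which gives both lower bounds. □
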